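\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{paralist}
\usepackage{hyperref}

\newcommand{\set}[1]{\left\lbrace #1 \right\rbrace}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\inj}{inj}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\diver}{div}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

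\title{A sharp inertia threshold for Riemannian funnel control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Riemannian funnel controller of Kirchhoff and Berger is designed for first-order models, such as the slow dynamics of a damped mechanical system. We determine how much neglected inertia it tolerates when drag and input gain are scalar and the funnel is a ball of the kinetic metric within the injectivity radius. On a complete manifold, the state stays in the funnel for every relaxation time $\tau$. For a constant radius $\psi$, the gain is bounded for all bounded drifts and all references of speed at most $w$, with unrestricted acceleration, if, and only if, $\tau w<\psi$ on Euclidean space and on compact manifolds of non-negative curvature, and $\tau w<\tanh\psi$ on hyperbolic space. On flat manifolds, no memoryless $\mathcal{C}^1$ position feedback has a larger threshold. In the plane, an arbitrarily small skew-symmetric part of the input gain causes finite escape from large initial velocities for every $\tau>0$.
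\end{abstract}

\section{Introduction}

The subject of this note is tracking with a prescribed error bound for the damped mechanical system
\begin{align}\label{eq:plant}
\dot x=v,\qquad \tau\nabla_t v+v=f(x)+bu
\end{align}
on a complete connected Riemannian manifold $(M,g)$ of dimension $n\geq1$. Here $\nabla_t$ is the covariant derivative along $x$, $f\in\mathfrak{X}(M)$ is a smooth drift, $u\in\mathcal{T}_xM$ is the input, $b>0$ is a constant, and the relaxation time $\tau>0$ is the ratio of mass to drag. Given a reference $r$ and a funnel boundary $\psi$, we want $d_g(x(t),r(t))<\psi(t)$ for all times, with bounded input.

For $\tau=0$, Kirchhoff and Berger~\cite{KB} extend Euclidean funnel control, cf.~\cite{IRS,BIR}, and solve this problem by
\begin{align}\label{eq:controller}
u=k\exp_x^{-1}(r),\qquad k=\frac{1}{\psi-d_g(x,r)}.
\end{align}
Their bound on the gain $k$ involves the speed of the reference, which may be arbitrarily large, but neither its acceleration nor the curvature of $M$. They apply~\eqref{eq:controller} to a pendulum after discarding its inertia. We ask how far their results extend when the inertia is kept.

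For constant $\psi$ and references of speed at most $w$, the answer is governed by the number
\begin{align*}
\tau w\,\kappa_K(\psi),\qquad \kappa_0(\psi)=\frac1\psi,\qquad \kappa_K(\psi)=\sqrt{-K}\coth\big(\sqrt{-K}\,\psi\big)\quad(K<0),
\end{align*}
where $K\leq 0$ is a lower bound for the sectional curvature. Under the assumptions of Section~\ref{sec:assumptions}, the funnel is never left, and the gain is bounded if this number is less than one (Theorem~\ref{thm:positive}). The constant one is optimal in non-negative curvature and in constant negative curvature (Theorems~\ref{thm:radial} and~\ref{thm:circulating}). Thus, on hyperbolic space, no funnel is wide enough for~\eqref{eq:controller} to handle all references of speed $1/\tau$. We also prove a limit for all memoryless $\mathcal{C}^1$ position feedbacks, even time-varying ones that know the system (Theorem~\ref{thm:volume}). It equals the threshold of~\eqref{eq:controller} on flat manifolds, and agrees with it up to a factor $1+O(\psi^2)$ on each compact manifold. Finally, the results of~\cite{KB} for sign-definite input matrices do not extend to any $\tau>0$ (Proposition~\ref{prop:skew}).

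Funnel controllers for relative degree two are available. They use the velocity, cf.~\cite{HHIMT,HR}, or replace it by a filter~\cite{SB} or a delay~\cite{PJ}. Singular perturbation theory, cf.~\cite{KKO}, leaves the controller unchanged, but concerns sufficiently small $\tau$ and bounded sets of initial data. We know of no earlier exact threshold for~\eqref{eq:controller}, even on $\mathbb{R}$.

The tools are classical. We use the total energy with a cross term, cf.~\cite{Kod,BM}, and a barrier as potential, cf.~\cite{TGT}; the sharp constant results from matching the weight of the cross term to the speed of the reference. The instability is a form of Fermi acceleration by a moving wall, cf.~\cite{GT} for exponential acceleration in billiards and~\cite{OL} for suppression by drag. Volume growth as an obstruction to control is familiar from data-rate theorems, cf.~\cite{NEMM}.

\section{Reminder on comparison geometry}

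We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the metric and its norm, $\sec$ for the sectional curvature, and $\inj(M):=\inf_{p\in M}\inj(p)$ for the injectivity radius. One-dimensional manifolds are regarded as flat.

\begin{definition}
For $K\in\mathbb{R}$, let $s_K$ solve $s''+Ks=0$, $s(0)=0$, $s'(0)=1$. Put $D_K:=\pi/\sqrt K$ if $K>0$ and $D_K:=\infty$ otherwise. For $0<\ell<D_K$, define
\begin{align*}
\kappa_K(\ell):=\frac{s_K'(\ell)}{s_K(\ell)},\qquad h_K(\ell):=\frac{s_K(\ell)^{n-1}}{\int_0^\ell s_K(\sigma)^{n-1}\,\mathrm{d}\sigma}.
\end{align*}
\end{definition}

In constant curvature $K$, these are the principal curvature of a sphere of radius $\ell$ and the ratio of its area to the enclosed volume. In particular, $h_0(\ell)=n/\ell$. Since $\kappa_K'=-s_K^{-2}$, the function $\kappa_K$ is strictly decreasing. For $K\leq0$, the function $\ell\kappa_K(\ell)$ is non-decreasing and extends to $\ell=0$ with value one.

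The following facts are standard; (ii) and (iii) are instances of Hessian and Jacobi field comparison.

\begin{lemma}[{cf.~\cite[Chapters 10 and 11]{Lee}}]\label{lem:comparison}
Put $e:=d_g(x,r)$ on the open set $\mathcal{U}:=\set{(x,r)\,\vert\,d_g(x,r)<\inj(r)}$, and let $\exp_x^{-1}(r)$ be the initial velocity of the minimal geodesic $[0,1]\to M$ from $x$ to $r$.
\begin{enumerate}[(i)]
\item The function $\rho:=e^2/2$ is smooth on $\mathcal{U}$, with
\begin{align*}
X:=\grad_x\rho=-\exp_x^{-1}(r),\qquad \grad_r\rho=-\exp_r^{-1}(x).
\end{align*}
\item If $\sec\geq K$ and $K\leq0$, then $\ip{\nabla_vX}{v}\leq e\kappa_K(e)\norm{v}^2$ for all $v\in\mathcal{T}_xM$.
\item If $\sec\leq\bar K$ and $0<e<\min\set{\inj(M),D_{\bar K}}$, then $\Delta_re\geq(n-1)\kappa_{\bar K}(e)$. If $\sec\leq0$, then the differential $D_rX:\mathcal{T}_rM\to\mathcal{T}_xM$ of $X(x,\cdot)$ has norm at most one.
\end{enumerate}
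\end{lemma}

We shall need a short vector field with large divergence. Such fields are the usual means of bounding Cheeger constants from below, cf.~\cite{Gri}.

\begin{lemma}\label{lem:field}
Let $\sec\leq\bar K$ and $0<\psi<\min\set{\inj(M),D_{\bar K}}$. On $\set{e<\psi}$, there is a smooth map $(x,r)\mapsto R(x,r)\in\mathcal{T}_rM$ with $\norm{R}\leq1$ and $\diver_rR\geq h_{\bar K}(\psi)$.
\end{lemma}
\begin{proof}
The function $\chi:=1/h_{\bar K}$ satisfies $\chi'+(n-1)\kappa_{\bar K}\chi=1$ and
\begin{align*}
\chi(\ell)=\int_0^\ell\left(\frac{s_{\bar K}(\ell-\sigma)}{s_{\bar K}(\ell)}\right)^{n-1}\mathrm{d}\sigma.
\end{align*}
As $\kappa_{\bar K}$ decreases, the integrand is non-decreasing in $\ell$, so that $\chi$ is increasing. Moreover, $\chi$ extends to an odd analytic function near zero. Hence $\chi(e)/e$ is a smooth function of $\rho$, and
\begin{align*}
R:=\frac{\chi(e)}{\chi(\psi)\,e}\grad_r\rho
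\end{align*}
is smooth with $\norm{R}\leq1$. For $e>0$, Lemma~\ref{lem:comparison}(iii) gives $\chi(\psi)\diver_rR=\chi'(e)+\chi(e)\Delta_re\geq1$. The case $e=0$ follows by continuity.
\end{proof}

\section{The speed of the reference as a parameter}

To compare~\eqref{eq:controller} with other controllers, fix the system~\eqref{eq:plant} and a constant $0<\psi<\inj(M)$. By a \emph{feedback} we mean a law
\begin{align}\label{eq:feedback}
u=U(t,x,v,r,\zeta),\qquad\dot\zeta=A(t,x,v,r,\zeta),\qquad\zeta(0)=0\in\mathbb{R}^p,
\end{align}
with $U$ and $A$ locally Lipschitz on $\set{d_g(x,r)<\psi}$. It is \emph{memoryless} if $p=0$. A \emph{position feedback} is a memoryless feedback that does not depend on $v$.

\begin{definition}\label{def:tracks}
A feedback \emph{tracks at speed} $w>0$ if, for every $w$-Lipschitz reference $r:[0,\infty)\to M$ and every initial datum $(x(0),v(0))$ with $d_g(x(0),r(0))<\psi$, the solution of the closed loop exists on $[0,\infty)$, stays in the funnel and has bounded input.
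\end{definition}

The bound may depend on the reference and the initial datum. We shall repeatedly use that, for bounded $f$, a bounded input entails a bounded velocity, since
\begin{align}\label{eq:bibs}
\tfrac{\mathrm{d}}{\mathrm{d}t}\tfrac\tau2\norm{v}^2\leq-\norm{v}^2+\norm{f(x)+bu}\norm{v}.
\end{align}

A short calculation shows why the speed matters. Let $M=\mathbb{R}$ and $z:=x-r$, and let the reference retreat from the state according to $\dot r=-wz/\psi$. Its speed is less than $w$ inside the funnel, and
\begin{align*}
\tau\ddot z+\Big(1-\frac{\tau w}{\psi}\Big)\dot z-\frac w\psi z=f(x)+bu.
\end{align*}
The damping changes sign at $\tau w=\psi$, and a position feedback contributes nothing to the coefficient of $\dot z$. All our counterexamples generate the reference by a law of this kind. Once the initial datum is fixed, the result is an ordinary function of time, which could have been prescribed in advance.

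\section{Assumptions}\label{sec:assumptions}

The positive results allow for time-varying funnels. For forward completeness, we need only the smallness condition of~\cite[Assumption 4.1]{KB}.

\begin{assumption}\label{ass:small}
The maps $r:[0,\infty)\to M$ and $\psi:[0,\infty)\to\mathbb{R}_{>0}$ are locally Lipschitz, and $\psi(t)<\inj(r(t))$ for all $t\geq0$.
\end{assumption}

For bounds on the infinite horizon, we supplement~\cite[Assumption 4.6]{KB} by an upper bound for $\psi$ and two geometric bounds.

\begin{assumption}\label{ass:uniform}
There are $K\leq0$, $w\geq0$ and $\psi_{\min},C_0>0$ so that $\sec\geq K$,
\begin{align*}
\psi_{\min}\leq\psi\leq C_0,\qquad\vert\dot\psi\vert\leq C_0,\qquad\norm{\dot r}+\max\{0,-\dot\psi\}\leq w
\end{align*}
almost everywhere, and $\norm{f(x)}\leq C_0$ and $\norm{D_rX(x,r(t))}\leq C_0$ whenever $d_g(x,r(t))<\psi(t)$.
\end{assumption}

The number $w$ bounds the speed at which the funnel boundary moves inwards. By Lemma~\ref{lem:comparison}, a bound on $D_rX$ is automatic if $\sec\leq0$, or if $M$ is compact and $\sup\psi<\inj(M)$.

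The last assumption is used for one of the lower bounds only.

\begin{assumption}\label{ass:plane}
There is a totally geodesic isometric immersion into $M$ of the complete simply connected surface $\Sigma_K$ of constant curvature $K\leq0$.
\end{assumption}

For $n\geq2$, this holds on every complete manifold of constant curvature $K\leq 0$, as one sees in the universal cover.

\section{Funnel control with inertia}

We first treat the controller~\eqref{eq:controller}, then general feedbacks, and finally matrix-valued input gains.

\subsection{Below the threshold}

\begin{theorem}\label{thm:positive}
Let $\tau,b>0$ and $f\in\mathfrak{X}(M)$, and let Assumption~\ref{ass:small} hold.
\begin{enumerate}[(i)]
\item The closed loop~\eqref{eq:plant},~\eqref{eq:controller} is forward complete on
\begin{align*}
\mathcal{D}:=\set{(t,x,v)\,\big\vert\,t\geq0,\ v\in\mathcal{T}_xM,\ d_g(x,r(t))<\psi(t)}.
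\end{align*}
\item If, in addition, Assumption~\ref{ass:uniform} holds and
\begin{align}\label{eq:threshold}
\tau w\,\kappa_K(\psi_{\min})<1,
\end{align}
then each solution on $[t_0,\infty)$ satisfies $d_g(x,r)\leq\psi-\delta$ for a constant $\delta>0$, and $k$, $u$ and $v$ are bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
The closed loop reads $\tau\nabla_tv=-v+f-bkX$ and is locally Lipschitz on $\mathcal{D}$. Consider a maximal solution on $[t_0,\omega)$. We first derive a differential inequality under Assumption~\ref{ass:uniform}. All functions of time below are locally Lipschitz, and derivatives are taken almost everywhere. Put $\kappa:=\kappa_K(\psi_{\min})$ and
\begin{align*}
q:=\frac e\psi,\qquad F:=bke=\frac{bq}{1-q},\qquad V:=b\psi\varphi(q),\qquad\varphi(q):=-q-\log(1-q).
\end{align*}
The function $\varphi$ is convex with $\varphi(0)=0$ and $b\varphi'(q)=F$, so that $0\leq\varphi\leq q\varphi'$. As a function of $(\rho,\psi)$, the potential $V$ is $\mathcal{C}^1$, and
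\begin{align*}
0\leq V\leq\psi F,\qquad\partial_\rho V=bk,\qquad\partial_\psi V=b(\varphi-q\varphi')\in[-F,0].
\end{align*}
By Lemma~\ref{lem:comparison}(i), $\dot\rho\leq\ip{X}{v}+e\norm{\dot r}$, and hence $\dot V\leq bk\ip{X}{v}+wF$. The energy $E:=\frac\tau2\norm{v}^2+V$ therefore satisfies
\begin{align}\label{eq:energy}
\dot E\leq-\norm{v}^2+wF+C_0\norm{v}.
\end{align}
The term $wF$ bounds the power supplied by the moving funnel. To absorb it, put $P:=\frac\tau\psi\ip{v}{X}$. Then $\abs{P}\leq\tau\norm{v}$ and
\begin{align*}
\dot P=\frac\tau\psi\ip{v}{\nabla_vX}-qF+\frac\tau\psi\ip{v}{D_rX\,\dot r}+\frac1\psi\ip{f-v}{X}-\frac{\dot\psi}{\psi}P.
\end{align*}
Since $e\kappa_K(e)\leq\psi\kappa_K(\psi)\leq\psi\kappa$, Lemma~\ref{lem:comparison}(ii) yields
\begin{align}\label{eq:virial}
\dot P\leq\tau\kappa\norm{v}^2-qF+C_1(1+\norm{v}).
\end{align}
Here and below, the constants $C_i$ do not depend on the solution. Fix $a>w$ and define $W:=E+aP+a^2\tau$, so that
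\begin{align}\label{eq:sandwich}
\tfrac\tau4\norm{v}^2+V\leq W\leq\tau\norm{v}^2+C_0F+2a^2\tau.
\end{align}
Let $q_0:=\frac{a+w}{2a}<1$. For $q\geq q_0$ we have $w-aq\leq-\frac{a-w}2$, and for $q\leq q_0$ we have $F\leq bq_0/(1-q_0)$. Thus~\eqref{eq:energy} and~\eqref{eq:virial} give
\begin{align}\label{eq:main}
\dot W\leq-(1-a\tau\kappa)\norm{v}^2-\tfrac{a-w}{2}F+C_2(1+\norm{v}).
\end{align}

(i) Suppose that $\omega<\infty$. By completeness, the set of all $(x,r(t))$ with $t\in[t_0,\omega]$ and $d_g(x,r(t))\leq\psi(t)$ is compact, and by Assumption~\ref{ass:small} it lies in $\mathcal{U}$. On this set $f$, $\nabla X$ and $D_rX$ are bounded. Hence the above calculation is valid on $[t_0,\omega)$ with suitable finite constants $\kappa,w,C_i$, without Assumption~\ref{ass:uniform}. Whatever the sign of $1-a\tau\kappa$, \eqref{eq:sandwich} and~\eqref{eq:main} imply $\dot W\leq C_3(1+W)$. So $W$ is bounded on $[t_0,\omega)$. By~\eqref{eq:sandwich}, $v$ is bounded and $q$ is bounded away from one. The solution thus remains in a compact subset of $\mathcal{D}$, which contradicts maximality.

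(ii) By~\eqref{eq:threshold}, we may choose $a>w$ with $a\tau\kappa<1$. Then~\eqref{eq:main}, Young's inequality and~\eqref{eq:sandwich} give $\eta,\eta'>0$ with
\begin{align*}
\dot W\leq C_4-\eta\big(\norm{v}^2+F\big)\leq C_5-\eta'W.
\end{align*}
Hence $W\leq\max\set{W(t_0),C_5/\eta'}$. This bounds $v$, and $V\geq b\psi_{\min}\varphi(q)$ gives $q\leq q_1$ for some $q_1<1$. The claim follows with $\delta:=(1-q_1)\psi_{\min}$.
\end{proof}

\begin{remark}\label{rem:uniform}
If $\tau_0$ satisfies~\eqref{eq:threshold}, then $a$, $C_5$ and $\eta'$ may be chosen uniformly for $\tau\in(0,\tau_0]$. For a given initial datum, the margin $\delta$ therefore does not degenerate as $\tau\to0$. No derivative of $f$ enters the estimates, so that $f$ may also depend continuously on time.
\end{remark}

\subsection{At and above the threshold}

There are two mechanisms of instability. In the first, the state oscillates along a diameter of the funnel. It is present on every manifold.

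\begin{theorem}\label{thm:radial}
Let $f=0$, let $\psi<\inj(M)$ be constant, and let $\tau w\geq\psi$. Then there are a smooth reference with $\norm{\dot r}\leq w$ and a solution of~\eqref{eq:plant},~\eqref{eq:controller} along which $k$ and $u$ are unbounded.
\end{theorem}
\begin{proof}
As $\psi<\inj(M)$, a unit speed geodesic $\mathbb{R}\to M$ maps solutions of the closed loop on $\mathbb{R}$ to solutions on $M$ with the same gain. We may thus assume $M=\mathbb{R}$. Put $z:=x-r$ and $F(z):=bz/(\psi-\abs{z})$, so that $\tau\dot v=-v-F(z)$. Let $\sigma$ be the odd Lipschitz function on $(-\psi,\psi)$ with
\begin{align*}
\sigma(z):=\max\set{z/\tau,\ \min\set{w,F(z)}},\qquad z\geq0.
\end{align*}
Since $\psi/\tau\leq w$, we have $\abs{\sigma}\leq w$. With $\dot r=-\sigma(z)$ and $y:=\tau v+z$, the closed loop becomes
\begin{align*}
\tau\dot z=y-z+\tau\sigma(z),\qquad\dot y=\sigma(z)-F(z).
\end{align*}
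The function
\begin{align*}
H(z,y):=\tfrac12y^2+\tau\int_0^z\big(F(\xi)-\sigma(\xi)\big)\,\mathrm{d}\xi
\end{align*}
has compact sublevel sets in $(-\psi,\psi)\times\mathbb{R}$, and
\begin{align*}
\dot H=\big(F(z)-\sigma(z)\big)\big(\tau\sigma(z)-z\big).
\end{align*}
For $z\geq0$, either $\sigma=z/\tau$ or $z/\tau<\sigma\leq F$. By symmetry, $\dot H\geq0$ everywhere. If $\abs{F(z)}>w$, then $\dot H=(\abs{F(z)}-w)(\tau w-\abs{z})>0$. Solutions are global: on a finite maximal interval, $r$ would extend to a Lipschitz reference, contradicting Theorem~\ref{thm:positive}(i).

Let $H_0$ be the maximum of $H$ on $\set{\abs{F(z)}\leq w,\ \abs{y}\leq\psi+\tau w+1}$. We claim that $H\to\infty$ along each solution starting in $\set{H>H_0}$. Otherwise, LaSalle's invariance principle yields a complete orbit on which $H$ is constant and larger than $H_0$. On this orbit $\abs{F(z)}\leq w$, hence $\abs{y}>\psi+\tau w+1$ and $\tau\abs{\dot z}>1$ for all times. This is incompatible with $\abs{z}<\psi$.

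It remains to make the reference smooth. From each state with $H>H_0$, the above reference raises $H$ by at least two in some time $T\geq1$. Approximate $\dot r$ in $L^1$ by smooth functions that are bounded by $w$ and compactly supported in $(0,T)$. The solution of~\eqref{eq:plant},~\eqref{eq:controller} on $[0,T]$ depends continuously on $r$ in the uniform norm, so a sufficiently good approximation raises $H$ by at least one. Concatenating such pieces gives a smooth reference on $[0,\infty)$ along which $H$ is unbounded. If $k$ were bounded, then $z$ would stay in a compact subinterval of $(-\psi,\psi)$ and $v$ would be bounded by~\eqref{eq:bibs}, so that $H$ would be bounded. Hence $k$ and $\abs{u}=k\psi-1$ are unbounded.
\end{proof}

In the second mechanism, the state circulates around the reference. In negative curvature, it sets in at a lower speed than the first. It depends only on the direction of the input, so that it cannot be removed by an adaptive, sign-changing or velocity-dependent gain.

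\begin{theorem}\label{thm:circulating}
Let $f=0$, let $\psi<\inj(M)$ be constant, and let Assumption~\ref{ass:plane} hold.
\begin{enumerate}[(i)]
\item If $\tau w\kappa_K(\psi)>1$, then no feedback~\eqref{eq:feedback} whose values are real multiples of $\exp_x^{-1}(r)$ tracks at speed $w$.
\item If $\tau w\kappa_K(\psi)\geq1$, then there are a smooth reference with $\norm{\dot r}=w$ and a solution of~\eqref{eq:plant},~\eqref{eq:controller} along which $k$ and $u$ are unbounded. The initial error and velocity may be arbitrarily small.
\end{enumerate}
\end{theorem}
\begin{proof}
The immersion preserves geodesics and distances less than $\psi$. The feedback therefore induces one of the same form on $\Sigma_K$, whose solutions are mapped to solutions in $M$. We may thus work in $\Sigma_K$.

Let $J$ be the rotation of the tangent planes by a right angle, and put $\nu:=\grad_xe$ where $e>0$. For fixed $r$, the field $Z:=s_K(e)J\nu$ is the Killing field of rotations about $r$. Consider the angular momentum
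\begin{align*}
L:=\ip{v}{Z},\qquad\abs{L}\leq s_K(e)\norm{v}.
\end{align*}
On $\set{0<e<\psi}$, augment the closed loop by $\dot r=w\grad_re$. Take any initial datum with $L(0)>0$, and let $[0,\omega)$ be the maximal interval of existence. We have
\begin{align*}
\dot L=\ip{\nabla_tv}{Z}+\ip{v}{\nabla_vZ}+\ip{v}{D_rZ\,\dot r}.
\end{align*}
The first term equals $-L/\tau$, because $u$ is orthogonal to $Z$. The second vanishes by the Killing equation. For the third, fix $x$ and move $r$ away from $x$ along the connecting geodesic with speed $w$. This leaves $\nu$ unchanged and increases $e$ at rate $w$, so that $D_rZ\,\dot r=w\kappa_K(e)Z$. Altogether,
\begin{align}\label{eq:angular}
\dot L=\Big(w\kappa_K(e)-\frac1\tau\Big)L,
\end{align}
and in both cases of the theorem $L\geq L(0)$.

In case (i), suppose that the feedback tracks at speed $w$. If $\omega<\infty$, extend $r$ by a constant to a $w$-Lipschitz reference on $[0,\infty)$. The closed loop solution for this reference is global, by supposition in case (i) and by Theorem~\ref{thm:positive}(i) in case (ii). Thus $(x,v,\zeta)$ has a limit at $\omega$ with $e(\omega)<\psi$, and $L\geq L(0)$ forces $e(\omega)>0$. This contradicts maximality, so $\omega=\infty$.

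In case (i), \eqref{eq:angular} and $\kappa_K(e)\geq\kappa_K(\psi)$ show that $L$, and hence $\norm{v}$, grows at least exponentially. By~\eqref{eq:bibs}, the input is unbounded, a contradiction. In case (ii), the reference is smooth because $e>0$ throughout. If $k$ were bounded, then $e\leq\psi-\delta$ for some $\delta>0$, and $w\kappa_K(\psi-\delta)>1/\tau$ would give the same contradiction.
\end{proof}

Theorems~\ref{thm:positive},~\ref{thm:radial} and~\ref{thm:circulating} together give the exact threshold.

\begin{corollary}\label{cor:exact}
Let $M$ be compact or satisfy $\sec\leq0$, and let $\psi<\inj(M)$ be constant. Suppose that $\sec\geq K$, where either $K=0$, or $K<0$ and Assumption~\ref{ass:plane} holds with this $K$. Then~\eqref{eq:controller} tracks at speed $w$ for every bounded $f\in\mathfrak{X}(M)$ if, and only if,
\begin{align*}
\tau w\,\kappa_K(\psi)<1.
\end{align*}
The same is true if only smooth references are admitted.
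\end{corollary}

The condition reads $\tau w<\psi$ on $\mathbb{R}^n$, flat tori, round spheres and $SO(3)$ with a bi-invariant metric. It reads $\tau w<\tanh\psi$ in constant curvature $-1$. It does not involve $b$, so that amplifying the input does not help.

\begin{remark}\label{rem:acceleration}
It matters that, as in~\cite{KB}, only the speed of the reference is restricted. Let $M=\mathbb{R}^n$, let $\psi$ be constant and $f$ bounded, and let $r\in\mathcal{C}^2$ have bounded first and second derivatives. Then $x-r$ solves the closed loop with reference zero and the bounded drift $f-\dot r-\tau\ddot r$. By Theorem~\ref{thm:positive} with $w=0$ and Remark~\ref{rem:uniform}, the gain is bounded for every $\tau$. This bound depends on the acceleration, and the next example shows that the dependence is unavoidable from the threshold on.
\end{remark}

\begin{example}
Let $M=\mathbb{C}$ and $f=0$. For $\max\set{0,\psi-\tau b}<\ell<\psi$, define $\Omega>0$ by $1+\tau^2\Omega^2=\tau b/(\psi-\ell)$, and put
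\begin{align*}
r(t):=\frac{\mathrm{i}\ell}{\tau\Omega}\,\mathrm{e}^{\mathrm{i}\Omega t},\qquad x(t):=r(t)+\ell\,\mathrm{e}^{\mathrm{i}\Omega t}.
\end{align*}
Then $\tau\ddot x+\dot x=-\frac1\tau(1+\tau^2\Omega^2)(x-r)$, which is the closed loop with the constant gain $k=1/(\psi-\ell)$. The reference traverses a circle with speed $\ell/\tau<\psi/\tau$. As $\ell\to\psi$, these periodic solutions have arbitrarily large gain.
\end{example}

\subsection{General feedback}

One might hope to raise the threshold by another direction field, by explicit dependence on time or by knowledge of the system. The following theorem limits all of these at once. We say that $M$ has \emph{subexponential growth} if $\frac1\ell\log\vol\mathbb{B}(o,\ell)\to0$ as $\ell\to\infty$ for some $o\in M$. Compact manifolds and complete flat manifolds have this property.

\begin{theorem}\label{thm:volume}
Let $M$ have subexponential growth and $\sec\leq\bar K$, let $\psi<\min\set{\inj(M),D_{\bar K}}$ be constant, and let $f\in\mathfrak{X}(M)$ be bounded. Let $u=U(t,x,v,r)$ be a memoryless $\mathcal{C}^1$ feedback with $b\tr\partial_vU\geq-n\beta$ for some $\beta\geq0$; for a position feedback, $\beta=0$. If
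\begin{align}\label{eq:cheeger}
\tau w\,h_{\bar K}(\psi)>n(1+\beta),
\end{align}
then for almost every $(x(0),v(0),r(0))$ with $d_g(x(0),r(0))<\psi$ there is a $w$-Lipschitz reference starting at $r(0)$ for which the closed loop has finite escape time or unbounded input. In particular, $U$ does not track at speed $w$.
\end{theorem}
\begin{proof}
Augment the closed loop by $\dot r=wR(x,r)$, with $R$ from Lemma~\ref{lem:field}. This defines a time-dependent $\mathcal{C}^1$ vector field on the open subset $\set{e<\psi}$ of $\mathcal{T}M\times M$. Let $\Phi_t$ be its local flow from time zero, and let $\mu$ be the product of the Liouville measure on $\mathcal{T}M$ and the Riemannian volume on $M$.

The vector field is a sum of three terms. The geodesic spray has $\mu$-divergence zero. The vertical field $(-v+f+bU)/\tau$ has divergence $(-n+b\tr\partial_vU)/\tau$. The field $wR$ has divergence at least $wh_{\bar K}(\psi)$. By~\eqref{eq:cheeger}, the total divergence is at least
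\begin{align*}
\alpha:=wh_{\bar K}(\psi)-\frac{n(1+\beta)}\tau>0.
\end{align*}
For $N\in\mathbb{N}$, let $S_N$ be the Borel set of initial data with $x(0),r(0)\in\mathbb{B}(o,N)$ whose solution is global and satisfies $\norm{v}\leq N$ throughout. Liouville's formula and the bounds on the two speeds give
\begin{align*}
\mathrm{e}^{\alpha t}\mu(S_N)\leq\mu\big(\Phi_t(S_N)\big)\leq(2N)^n\vol\mathbb{B}(o,N+Nt)\,\vol\mathbb{B}(o,N+wt)
\end{align*}
for all $t\geq0$. The right-hand side grows subexponentially, so $\mu(S_N)=0$.

Consider an initial datum outside the null set $\bigcup_NS_N$. If its solution is global, then $v$ is unbounded, and so is $u$ by~\eqref{eq:bibs}. If its maximal interval $[0,\omega)$ is finite, extend $r$ by a constant to a $w$-Lipschitz reference. The closed loop solution for this reference cannot be continued to time $\omega$ inside the funnel, since otherwise the augmented solution could be continued as well.
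\end{proof}

\begin{corollary}\label{cor:optimal}
Let $f$ be bounded and let $\psi<\inj(M)$ be constant. Let $w_{\mathrm{fun}}$ be the supremum of the speeds at which~\eqref{eq:controller} tracks, and let $w_{\mathrm{opt}}$ be the corresponding supremum over all $\mathcal{C}^1$ position feedbacks.
\begin{enumerate}[(i)]
\item If $M$ is flat, then $w_{\mathrm{fun}}=w_{\mathrm{opt}}=\psi/\tau$.
\item If $M$ is compact, then both numbers are $\frac\psi\tau(1+O(\psi^2))$ as $\psi\to0$, with constants depending only on $M$.
\item If $M$ is compact of constant curvature $-1$ and $n\geq2$, then $w_{\mathrm{opt}}\leq\frac n{n-1}w_{\mathrm{fun}}$.
\end{enumerate}
\end{corollary}
\begin{proof}
The feedback~\eqref{eq:controller} equals $-(\psi X+eX)/(\psi^2-2\rho)$. It is $\mathcal{C}^1$, because $e$ is Lipschitz and smooth off the diagonal, while $X$ is smooth and vanishes on the diagonal. For $K\leq\sec\leq\bar K$ with $K\leq0$ and $\psi<D_{\bar K}$, Theorems~\ref{thm:positive} and~\ref{thm:volume} thus give, in all three cases,
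\begin{align*}
\frac1{\tau\kappa_K(\psi)}\leq w_{\mathrm{fun}}\leq w_{\mathrm{opt}}\leq\frac n{\tau h_{\bar K}(\psi)}.
\end{align*}
The outer terms coincide for $K=\bar K=0$, and both are $\frac\psi\tau(1+O(\psi^2))$ by Taylor expansion. For (iii), the inequality $\chi'\geq0$ in the proof of Lemma~\ref{lem:field} says that $h_{-1}\geq(n-1)\kappa_{-1}$.
\end{proof}

\begin{remark}\label{rem:damping}
On flat manifolds, \eqref{eq:cheeger} is sharp for every $\beta\geq0$. Indeed, adding $-\beta v/b$ to~\eqref{eq:controller} amounts to dividing $\tau$, $f$ and $b$ by $1+\beta$, so that this feedback tracks whenever $\tau w<(1+\beta)\psi$.

The proof of Theorem~\ref{thm:volume} also applies unchanged to a feedback defined on a smaller open neighbourhood of the diagonal in $M\times M$. Hence the use of a second metric as a design parameter, cf.~\cite[Section 3]{KB}, does not circumvent~\eqref{eq:cheeger} as long as the new funnel lies in the $g$-ball of radius $\psi$.
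\end{remark}

\subsection{General input gain}

For $\tau=0$, the scalar $b$ may be replaced by any positive definite $B$, and an unknown sign is handled by a gain of the form $N(k)$, cf.~\cite[Proposition 5.2 and Theorem 5.5]{KB}. For $\tau>0$, even forward completeness fails in this generality.

\begin{proposition}\label{prop:skew}
Let $\tau,\theta,\psi>0$, let $J$ be the rotation of $\mathbb{R}^2$ by a right angle, and put $B:=I+\theta J$, so that $\ip{\xi}{B\xi}=\norm{\xi}^2$ for all $\xi$. If
\begin{align*}
\ip{J\dot x(0)}{Bx(0)}>\frac{(1+\theta^2)\psi^2}{\theta\tau},
\end{align*}
then there is no continuous $k:[0,\infty)\to\mathbb{R}$ for which the solution of $\tau\ddot x+\dot x=-k(t)Bx$ satisfies $\norm{x(t)}<\psi$ for all $t\geq0$.
\end{proposition}
\begin{proof}
Suppose that such a $k$ exists, and put $Q:=\ip{J\dot x}{Bx}$. Then $Q^2\leq(1+\theta^2)\psi^2\norm{\dot x}^2$. Since $\ip{JBx}{Bx}=0$, the gain drops out of the derivative:
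\begin{align*}
\dot Q=\theta\norm{\dot x}^2-\frac Q\tau\geq Q\left(\frac{\theta Q}{(1+\theta^2)\psi^2}-\frac1\tau\right).
\end{align*}
Both factors on the right are positive at $t=0$. By comparison with the Riccati equation, $Q$ tends to infinity in finite time, a contradiction.
\end{proof}

The initial velocities in Proposition~\ref{prop:skew} exceed $\psi/(\theta\tau)$. They leave every bounded set as $\tau\to0$, which is why the slow model does not detect the escape.

\section{Example: Full dynamics of a pendulum}

We return to the pendulum of~\cite[Section 6]{KB}. With mass $m$, linear drag $c$, gravitational acceleration $g_0$ and motor force $\upsilon$, the angle $\vartheta\in S^1=\mathbb{R}/2\pi\mathbb{Z}$ obeys
\begin{align*}
m\ddot\vartheta+c\dot\vartheta=-mg_0\sin\vartheta+\upsilon.
\end{align*}
This is~\eqref{eq:plant} for the standard metric, with $\tau=m/c$, $b=1$, $u=\upsilon/c$ and $f(\vartheta)=-\tau g_0\sin\vartheta$. Let $\psi<\pi$ be constant.

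By Theorem~\ref{thm:positive}, the controller designed for the slow dynamics keeps the true pendulum in the funnel, however heavy it is. The motor force is bounded for all references of angular speed at most $w$ if
\begin{align*}
mw<c\psi.
\end{align*}
If $mw>c\psi$, then Theorem~\ref{thm:volume} applies, with gravity included. Since finite escape is excluded, almost every initial datum admits such a reference for which the force is unbounded. No other $\mathcal{C}^1$ function of time, angle and reference tracks at this speed either.

The reference in~\cite{KB} has maximal speed $\pi/2$. For this speed and $\psi=0.1$, measured here in the standard metric, the critical ratio is $m/c=0.2/\pi\approx0.064$. This is a limit for the whole class of references of that speed. For the single sinusoidal reference, the argument of Remark~\ref{rem:acceleration} gives a bounded force for every mass.

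\section{Conclusion and outlook}

For scalar drag and input gain, the forward completeness of Riemannian funnel control survives any amount of inertia, whereas the bound on the gain has a threshold. On the manifolds of Corollary~\ref{cor:exact}, this threshold is exactly $\tau w\kappa_K(\psi)=1$. Positive curvature leaves it at its Euclidean value, and constant negative curvature lowers it. On flat manifolds, no $\mathcal{C}^1$ position feedback has a larger threshold than the model-free controller~\eqref{eq:controller}.

Two questions remain open. On curved manifolds, the bounds for $w_{\mathrm{opt}}$ in Corollary~\ref{cor:optimal} do not coincide, and we do not know whether a non-radial position feedback can outperform~\eqref{eq:controller}. Moreover, Remark~\ref{rem:acceleration} uses that Euclidean funnels move by isometries. In variable curvature, a moving ball changes its shape, and it would be interesting to know whether a smooth periodic reference can then make the gain unbounded.

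\end{document}
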